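# One Recursion Suffices: The zkFU Mismatch Bound via Complementary Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting a client's recorded updates from a federated model only approximates retraining without that client. The zkFU framework bounds the resulting error by $O(L_\Delta\eta GT^2a_{\mathcal F})$ when $L_\Delta T=O(1)$, for $T$ rounds, forgotten weight $a_{\mathcal F}$, and $L_\Delta$-Lipschitz updates of norm at most $\eta G$. Its proof first establishes a stability estimate for federated averaging and then accumulates that estimate over the rounds. We give a proof that needs no stability estimate. The trained model is a convex combination of two **complementary seeds**, one that forgets the requested clients and one that forgets everyone else. This identity gives a one-line recursion for the unlearning error itself. The hypotheses are unchanged and the explicit bound is smaller. A scalar example attains it whenever $L_\Delta T\le1$, and a capped version of the recursion gives the exact worst-case error for all parameters.

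## 1 Introduction

In federated learning (McMahan et al., 2017), a server builds a model by averaging client updates. Federated unlearning asks for the model that would have resulted had some clients never taken part. An inexpensive approximation subtracts their recorded updates and rescales the rest (Wu et al., 2022). zkFU (Anonymous, 2026) calls this operation trace-consistent gradient subtraction (TCGS) and calls its output the *seed*. Its main quantitative result, the trajectory-mismatch bound (Theorem 1 there), controls the distance from the seed to the retrained model.

The difficulty is that the recorded updates were evaluated along the original run, which retraining does not follow. The existing proof therefore studies the gap between the two runs. It expands the change in this gap over one round, derives and solves a recursion for it, and sums the resulting estimates to reach the seed error.

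We avoid this intermediate problem by also forming the seed for the *opposite* request, which keeps only the forgotten clients. The original model lies on the segment between the two seeds, with weight $a_{\mathcal F}$ on the opposite one. Because of that weight, the trivial estimate for the opposite seed is enough: $t$ bounded steps cannot take it far from the initialization.

This paper provides:

1. **A one-recursion proof.** The identity that identifies the seed also closes a recursion for its error. This proves the full mismatch bound, including its explicit form for every horizon (Theorem 1).
2. **The exact worst case.** A one-dimensional example shows that the recursion, capped at the largest possible increment, loses nothing (Proposition 2).
3. **Bounds beyond the stable regime.** The same identity gives zkFU's seed estimates for convex losses and inverse-time stepsizes, and removes a $\log^2T$ factor from the latter (Corollaries 4 and 5).

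zkFU's other theorem, certificate security, follows directly from the assumed properties of its cryptographic primitives. We include a proof so that both theorems are covered, but claim no simplification of it.

## 2 Related Work

**Unlearning from recorded updates.** Wu et al. (2022) derive renormalized subtraction for one client under uniform weights and identify the skew it leaves. Huynh et al. (2024) estimate and correct such skew from stored updates. Lang et al. (2025) analyze renormalized subtraction and a compressed variant under decay assumptions on the gradients and their correlations. The closest work is zkFU, from which we take the setting, the hypotheses, and the description of the seed as a sum of retained updates. Its Appendix F.1 is the only earlier proof of the mismatch bound that we know. Appendix C compares the two arguments.

**Stability and perturbed iterates.** Recursions for the gap between two training runs are standard in stability analysis (Hardt et al., 2016), and they underlie the client-removal bounds of Fraboni et al. (2024) and Chen et al. (2026). We instead use the perturbed-iterate viewpoint of Mania et al. (2017), in which a running sum of updates is treated as an iteration whose inputs have been displaced. In a similar spirit, Cao et al. (2023) compare a recovered sequence directly with retraining, assuming strong convexity and a bound on the error of estimated updates. Our observation is that for TCGS the displacement is given exactly by a convex combination, so it needs neither a separate analysis nor an extra assumption.

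## 3 Preliminaries

**Two runs.** Fix FedAvg weights $a_i\ge0$ with $\sum_{i=1}^Na_i=1$, and a set $\mathcal F$ of clients to forget. Abbreviate $a=a_{\mathcal F}=\sum_{i\in\mathcal F}a_i$ and assume $0<a<1$. In round $t=0,\dots,T-1$, client $i$ answers a model $\theta\in\mathbb R^d$ with an update $\Delta_i^t(\theta)$. Training and retraining use the same local randomness, which we fix, so these maps are deterministic. The retained and forgotten averages are

$$R_t=\frac1{1-a}\sum_{j\notin\mathcal F}a_j\Delta_j^t,\qquad U_t=\frac1a\sum_{i\in\mathcal F}a_i\Delta_i^t .$$

The original and retained-only runs start at $\theta_0=\bar\theta_0$ and follow

$$\theta_{t+1}=\theta_t+(1-a)R_t(\theta_t)+aU_t(\theta_t),\qquad \bar\theta_{t+1}=\bar\theta_t+R_t(\bar\theta_t).\tag{1}$$

The retrained model is $\theta^*_{\setminus\mathcal F}=\bar\theta_T$. All norms are Euclidean.

**The seed.** Let $W_{\mathcal F}=\sum_{t<T}\sum_{i\in\mathcal F}a_i\Delta_i^t(\theta_t)$ be the recorded contribution of $\mathcal F$. TCGS outputs

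$$\theta_{\rm tcgs}=\theta_T+\frac{a(\theta_T-\theta_0)-W_{\mathcal F}}{1-a}=\frac{\theta_T-(a\theta_0+W_{\mathcal F})}{1-a}.\tag{2}$$

## 4 Problem Formulation

We work under exactly the hypothesis of zkFU, writing $M=\eta G$ for its bound on a complete local update.

**Assumption 1** (Lipschitz and bounded updates)**.** *In every round, $\Delta_j^t$ is $L_\Delta$-Lipschitz for each $j\notin\mathcal F$, and $\|\Delta_i^t(\theta)\|\le M$ for all $i$ and $\theta$.*

The statement to be proved is that $\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|=O(L_\Delta\eta GT^2a_{\mathcal F})$ in the stable regime $L_\Delta T=O(1)$. We also want the explicit version, equation 25 of zkFU, which holds for every $T$:

$$\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|\le aML_\Delta\,T(T+1)\,e^{L_\Delta T}.\tag{3}$$

## 5 Complementary Seeds and Trajectory Mismatch

### 5.1 The One-Recursion Proof

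**Theorem 1** (Trajectory mismatch)**.** *Let $q=1+(1-a)L_\Delta$. Under Assumption 1, for every $T\ge1$,*

$$\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|\;\le\;2aML_\Delta\sum_{t=0}^{T-1}t\,q^{T-1-t}\;\le\;aML_\Delta\,T(T-1)\,e^{(1-a)L_\Delta T}.\tag{4}$$

*In particular, equation 3 holds, and the error is $O(L_\Delta\eta GT^2a_{\mathcal F})$ when $L_\Delta T=O(1)$.*

*Proof.* Accumulate the recorded updates of the two groups separately:

$$s_t=\theta_0+\sum_{k<t}R_k(\theta_k),\qquad u_t=\theta_0+\sum_{k<t}U_k(\theta_k),\qquad\text{so that}\qquad\theta_t=(1-a)s_t+au_t.\tag{5}$$

Since $au_T=a\theta_0+W_{\mathcal F}$, equation 2 says that $\theta_{\rm tcgs}=s_T$. Put $E_t=\|s_t-\bar\theta_t\|$.

Both $u_t$ and $\bar\theta_t$ are reached from $\theta_0$ by $t$ steps of length at most $M$, so $\|u_t-\bar\theta_t\|\le2Mt$. In round $t$, the vector $s_t-\bar\theta_t$ changes by $R_t(\theta_t)-R_t(\bar\theta_t)$, and the average $R_t$ is $L_\Delta$-Lipschitz. By equation 5,

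$$E_{t+1}-E_t\;\le\;L_\Delta\|\theta_t-\bar\theta_t\|\;\le\;L_\Delta\big((1-a)E_t+2aMt\big).\tag{6}$$

Thus $E_{t+1}\le qE_t+2aML_\Delta t$ with $E_0=0$, which unrolls to the first inequality. The second follows from $q^{T-1-t}\le e^{(1-a)L_\Delta T}$. ∎

For one gradient step on $L$-smooth losses we have $L_\Delta=\eta L$. Taking $a=1/N$ and $\eta=O(1/(LT))$ then gives the single-client rate $O(G/(LN))$ noted in zkFU.

### 5.2 The Exact Worst Case

The error also grows by at most $2M$ per round, since its increment is a difference of two bounded updates. Adding this cap to equation 6 determines the worst case.

**Proposition 2** (Exact worst case)**.** *Fix the weights, $\mathcal F$, the dimension $d\ge1$, the horizon $T$, and $M,L_\Delta>0$. Define*

$$b_0=0,\qquad b_{t+1}=b_t+\min\big\{2M,\;L_\Delta\big((1-a)b_t+2aMt\big)\big\}.\tag{7}$$

*The maximum of $\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|$ over update maps satisfying Assumption 1 is $b_T$. It equals the middle expression of equation 4 if $aq^{T-1}\le1$, and in particular if $L_\Delta T\le1$. In all cases,*

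$$b_T\ge\frac{aML_\Delta\,T(T-1)}{\max\{1,aL_\Delta T\}}.$$

The proof is in Appendix B.1. It follows that the order $L_\Delta\eta GT^2a_{\mathcal F}$ is optimal throughout the stable regime for $T\ge2$.

**Long horizons.** For fixed $L_\Delta$ and $T$, the condition $aq^{T-1}\le1$ holds for all small $a$. A bound that is linear in $a$ must therefore grow exponentially in $T$ unless more is assumed. Appendix B.2 treats the two additional assumptions considered by zkFU.

## 6 Certificate Security

zkFU certifies equation 2 against Pedersen commitments (Pedersen, 1991). These have the form $\mathsf{Com}(v;r)=\sum_jv_j\mathsf G_j+r\mathsf H$, for public generators of a group of prime order $p$. In this section and Appendix A, vectors and weights denote their encodings in $\mathbb F_p$.

Clients post $c_i^t=\mathsf{Com}(\Delta_i^t;r_i^t)$ with fresh uniform $r_i^t$, and the verifier computes $c^{\rm agg}=\sum_t\sum_{i\in\mathcal F}a_ic_i^t$. Let $\Phi(W)$ be the result of evaluating equation 2 in the prescribed deterministic arithmetic, with $W$ in place of $W_{\mathcal F}$. A certificate for a published seed $\theta'$ and commitment $c'$ is a proof of knowledge of $(W,r,r')$ such that

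$$\mathsf{Com}(W;r)=c^{\rm agg},\qquad\theta'=\Phi(W),\qquad\mathsf{Com}(\theta';r')=c'.\tag{8}$$

**Theorem 3** (Certificate security; Theorem 2 of zkFU)**.** *Suppose the commitments are binding and the proof system (Halo2 in zkFU) is complete, knowledge-sound, and zero-knowledge. Then, except with negligible probability, an honest certificate is accepted and no efficient adversary obtains acceptance for a seed $\theta'\ne\Phi(W_{\mathcal F})$. Moreover, the commitments and the honest certificate can be simulated from $\theta_0$, $\theta_T$, $\theta_{\rm tcgs}$, $\mathcal F$, and the weights.*

Assumption 1 plays no part here. Appendix A gives the standard reduction.

## 7 Conclusion

The trained model is a convex combination of the seeds for a deletion request and for its complement. This fact reduces zkFU's trajectory-mismatch bound to one scalar recursion. With its natural cap the recursion is exact in the worst case, so any better guarantee for the seed must use more than Assumption 1. Like the original bound, our results concern the seed and do not cover zkFU's later recovery stages.

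## A Security Proofs

*Proof of Theorem 3.* We follow the reduction in Appendix E of zkFU, making the simulation of the posted commitments explicit. By linearity, $c^{\rm agg}=\mathsf{Com}(W_{\mathcal F};r^{\rm agg})$ with $r^{\rm agg}=\sum_t\sum_{i\in\mathcal F}a_ir_i^t$.

**Completeness.** This opening, together with the randomness of $c'$, satisfies equation 8 for $\theta'=\Phi(W_{\mathcal F})$. Completeness of the proof system applies.

**Soundness.** From an accepted proof, the extractor obtains a solution $(W,r,r')$ of equation 8, except with negligible probability. If $\theta'\ne\Phi(W_{\mathcal F})$, then $W\ne W_{\mathcal F}$. The extracted pair $(W,r)$ and the pair $(W_{\mathcal F},r^{\rm agg})$ computed from the clients' submissions then open $c^{\rm agg}$ to different vectors. By binding, this has negligible probability.

**Zero knowledge.** Replace the proof by a simulated one, which is an indistinguishable change. The commitment randomness now appears only in the $c_i^t$ and $c'$. Since $\mathsf H$ generates the group, these are independent uniform elements, whatever the updates are. The same distribution is therefore obtained by sampling them uniformly, computing $c^{\rm agg}$, and running the proof simulator on the resulting statement. No opening is used.

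If the vectors are split into polynomially many blocks, apply these arguments to each block, with a union bound for the first two properties and a hybrid argument for the third. ∎

## B Sharpness and Extensions

### B.1 Proof of Proposition 2

**Upper bound.** Equation 6 and $\|R_t(\theta_t)-R_t(\bar\theta_t)\|\le2M$ show that $E_t$ satisfies equation 7 with "$\le$" in place of "$=$". The right side of that recursion is increasing in $b_t$, so $E_t\le b_t$ by induction.

**Attainment.** Take $d=1$ and $\theta_0=0$. For larger $d$, use the first coordinate only. Give every forgotten client the constant update $M$, and give every retained client the update

$$R_t(\theta)=-M+\min\{2M,\;L_\Delta|\theta+Mt|\}.$$

This map is $L_\Delta$-Lipschitz with values in $[-M,M]$, so Assumption 1 holds. We have $\bar\theta_t=-Mt$ and $u_t=Mt$. Suppose $s_t-\bar\theta_t=b_t$, as is true for $t=0$. Equation 5 gives $\theta_t+Mt=(1-a)b_t+2aMt\ge0$, and hence

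$$s_{t+1}-\bar\theta_{t+1}=b_t+R_t(\theta_t)+M=b_{t+1}.$$

The final error is therefore $b_T$.

**When the cap is inactive.** The uncapped recursion has solution $B_t=2aML_\Delta\sum_{k<t}k\,q^{t-1-k}$. Its increments are

$$B_{t+1}-B_t=2aML_\Delta\sum_{k<t}q^k=2M\,\frac{a(q^t-1)}{1-a},$$

which are at most $2M$ exactly when $aq^t\le1$. So $aq^{T-1}\le1$ implies $b_t=B_t$ for all $t\le T$. If $L_\Delta T\le1$, this condition holds because $aq^{T-1}\le ae^{1-a}\le1$.

**Lower bound.** For $t<T$,

$$b_{t+1}-b_t\ge\min\{2M,\,2aML_\Delta t\}\ge\frac{2aML_\Delta t}{\max\{1,aL_\Delta T\}}.$$

Summing over $t$ completes the proof. ∎

### B.2 Corollaries for Long Horizons

The next two statements imply the seed estimates in Corollaries 3 and 4 of zkFU, respectively.

**Corollary 4** (Convex retained loss)**.** *Let $\Delta_i^t=-\eta\nabla f_i$ with $\|\nabla f_i\|\le G$. Suppose that $\mathcal L_R=(1-a)^{-1}\sum_{j\notin\mathcal F}a_jf_j$ is convex and $L$-smooth, and that $\eta(1-a)\le2/L$. Then, for every $T$,*

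$$\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|\le aL\eta^2G\,T(T-1).$$

**Corollary 5** (Decaying stepsizes)**.** *Let $\eta_t=\eta_0/(t+1)$, and suppose that Assumption 1 holds in round $t$ with Lipschitz constant $L\eta_t$ and norm bound $G\eta_t$. With $\gamma=(1-a)L\eta_0>0$,*

$$\|\theta_{\rm tcgs}-\theta^*_{\setminus\mathcal F}\|\le aGL\eta_0^2\,T^\gamma\min\Big\{(1+\ln T)^2,\;\frac{2(1+\gamma)}{\gamma^2}\Big\}.$$

*Proof of Corollary 4.* We use co-coercivity (Nesterov, 2004, Theorem 2.1.5): a convex $L$-smooth function $f$ on $\mathbb R^d$ satisfies

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L.$$

Put $v=s_t-\bar\theta_t$, $z=\bar\theta_t+(1-a)v$, and $g=\nabla\mathcal L_R(z)-\nabla\mathcal L_R(\bar\theta_t)$. Co-coercivity and the stepsize condition give $2\langle g,v\rangle\ge\eta\|g\|^2$, so $\|v-\eta g\|\le\|v\|$. By equation 5, $\|\theta_t-z\|=a\|u_t-\bar\theta_t\|\le2a\eta Gt$. Therefore

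$$E_{t+1}\le\|v-\eta g\|+\eta L\|\theta_t-z\|\le E_t+2aL\eta^2Gt.$$

Sum over $t<T$. ∎

*Proof of Corollary 5.* Now $\|u_t-\bar\theta_t\|\le2G\eta_0\sum_{j=1}^t1/j$, so equation 6 becomes

$$E_{t+1}\le\Big(1+\frac\gamma{t+1}\Big)E_t+\frac{2aGL\eta_0^2}{t+1}\sum_{j=1}^t\frac1j .$$

Unrolling and using $\prod_{m=k+1}^T(1+\gamma/m)\le(T/k)^\gamma$ gives

$$E_T\le2aGL\eta_0^2\,T^\gamma\sum_{1\le j<k\le T}\frac1{j\,k^{1+\gamma}}.$$

The double sum is at most $\frac12\big(\sum_{j\le T}1/j\big)^2\le\frac12(1+\ln T)^2$. Since $\sum_{k>j}k^{-1-\gamma}\le j^{-\gamma}/\gamma$, it is also at most $\gamma^{-1}\sum_{j\ge1}j^{-1-\gamma}\le(1+\gamma)/\gamma^2$. ∎

## C Extended Comparison with the Original Proof

Both proofs must recognize the seed as a sum of retained updates. zkFU uses this fact only at time $T$. Equation 5 uses it at every time, which removes the need to study the dynamics of $\theta_t-\bar\theta_t$.

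Table 1: Steps in the two proofs. Equation numbers in the middle column refer to zkFU.

| Step | zkFU, Appendix F.1 | Section 5.1 |
|---|---|---|
| Identify the seed | equation 18 | equation 5 |
| Expand the one-round change of $\theta_t-\bar\theta_t$ into retained, forgotten, and renormalization terms | equation 22 | not needed |
| Derive and solve a scalar recursion | for the gap between the runs, equations 23–24 | for the seed error, equation 6 |
| Pass from gaps to the seed error by a second Lipschitz estimate and a second sum over rounds | equations 19–21 and 25 | not needed |
| Resulting bound, divided by $aML_\Delta$ | $T(T+1)e^{L_\Delta T}$ | $T(T-1)e^{(1-a)L_\Delta T}$ |

The smaller constants could also be obtained from the two-stage argument by keeping the factor $1-a$ and summing exactly. The simplification lies in the two omitted steps, and no lemma or external result takes their place.
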